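\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\SPECC}{\textnormal{\textsc{SPECC}}}
\newcommand{\minecc}{\textnormal{\textsc{MinECC}}}

\title{A Case-Free Rounding Proof for\\ Soft-Penalized Edge-Colored Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In soft-penalized edge-colored clustering, one pays to remove edges and nodes from a $k$-colored hypergraph until no remaining node lies in edges of two colors. Sairam, Yalam, and Veldt showed that a linear programming relaxation of this problem can be rounded within a factor $2-2/k$. We give a shorter proof with no case analysis. Each color receives a random threshold, edges whose LP value reaches their threshold are deleted, and a node is deleted only if it still sees two colors. One chain of inequalities then bounds the probability of deleting a node. The same chain applies to the original algorithm, and to the rounding of Chekuri and Madan for node-weighted multiway cut. Our rule for deleting nodes also shortens the proof of the known nested $3$-approximation.
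\end{abstract}

\section{Introduction}
Edge-Colored Clustering (ECC) groups the nodes of a hypergraph according to the categories, or colors, of the edges that contain them~\cite{amburg}. The standard objective removes edges until every node sees at most one color. A single node that takes part in many categories can therefore force many edges to be removed. Sairam, Yalam, and Veldt~\cite{syv} introduced Soft-Penalized ECC (\SPECC), in which such a node may itself be removed for a price.

Their main approximation result~\cite[Theorem~7]{syv} rounds a compact linear programming (LP) relaxation within a factor $2-2/k$, for $k$ colors and arbitrary nonnegative prices. The proof has three lemmas: one for feasibility, one for nodes, and one for edges. Each splits into cases. The node lemma attaches an interval to every color, determines how these intervals overlap, and computes the probability of hitting their union. It follows the analysis of Chekuri and Madan~\cite{cm} for node-weighted multiway cut, which is the simplest earlier route to this factor that we know.

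\paragraph{Our work: one interval per deletion.}
Both of those algorithms cut at a random radius $\rho<\frac12$ around all colors but one. We give the exceptional color the radius $1-\rho$. Each color now has a random threshold whose density is at most $2-2/k$. We show that an edge or node can be deleted only when \emph{one} fixed threshold lands in \emph{one} fixed interval, whose length is the LP value of that edge or node. This gives the approximation factor immediately. No feasibility lemma is needed, because we delete exactly the nodes that remain in conflict.

Section~\ref{sec:main} contains the whole proof, for the same LP and the same factor as in~\cite{syv}. It uses neither half-integrality nor duality, and makes no reduction to another problem. Two supplements follow. Section~\ref{sec:original} proves the guarantee for the algorithm of~\cite{syv} exactly as stated there, and Section~\ref{sec:nested} revisits their nested $3$-approximation.

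\section{Preliminaries and related work}
Let $H=(V,E,C,\ell)$ be a hypergraph whose edges are colored by $\ell\colon E\to C=[k]$, where $k\ge2$. We write $d_v$ for the degree of $v$, and discard isolated nodes and empty edges. A \emph{bad triplet} $\{v,e,f\}$ consists of two edges of different colors and a node $v\in e\cap f$. Given weights $w\colon V\cup E\to\mathbb{R}_{\ge0}$ and a parameter $\gamma\ge0$, the \SPECC{} problem is to choose $D_E\subseteq E$ and $D_V\subseteq V$ solving
\begin{equation}
\min\quad \sum_{e\in D_E}w(e)+\gamma\sum_{v\in D_V}w(v)
\quad\text{s.t. $D_E\cup D_V$ meets every bad triplet.}
\end{equation}
Forbidding node deletions gives the standard problem \minecc. For $D_E\subseteq E$, define
\[
U(D_E)=\{v\in V\colon v\text{ lies in two edges of $E\setminus D_E$ with different colors}\}.
\]
By definition, $(D_E,U(D_E))$ is always feasible, and enlarging $D_E$ can only shrink $U(D_E)$.

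\paragraph{Prior proofs of the factor $2-2/k$.}
For \minecc, Veldt~\cite{veldt} obtained this factor from the canonical LP and proved a matching integrality gap. His proof treats $k=2$ by total unimodularity and otherwise distinguishes three ranges of an edge variable. Han and Veldt~\cite{hv} instead round a half-integral optimum, using Hochbaum's method for vertex cover in $k$-colorable graphs~\cite{hochbaum}. As noted in~\cite{syv}, \SPECC{} reduces to node-weighted multiway cut. For that problem, Garg, Vazirani, and Yannakakis~\cite{gvy} obtained $2-2/k$ by proving half-integrality, and Chekuri and Madan~\cite{cm} showed how to round any feasible LP solution.

\paragraph{Origins of our techniques.}
We take from Chekuri and Madan the random radius, the random exceptional color, and the idea of analyzing a node through its nearest color. Correlated thresholds with a bounded sum go back to Lov\'asz~\cite{lovasz}, and were extended to several classes of colorable hypergraphs by Aharoni, Holzman, and Krivelevich~\cite{ahk}; see also Adriaens and Tatti~\cite{at}. For $k=2$, our thresholds are the familiar ones for bipartite vertex cover. Paying a penalty for whatever is left unresolved is standard in prize-collecting problems. What we add is the observation in Lemma~\ref{lem:node}: with these thresholds, the deletion of a node is confined to a single interval, however many colors meet there.

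\section{Rounding the LP relaxation}
The relaxation introduced in~\cite{syv} is
\begin{equation}
\label{eq:lp}
\begin{aligned}
\min\quad &\textstyle\sum_{e\in E}w(e)x_e+\gamma\sum_{v\in V}w(v)y_v\\
\text{s.t.}\quad &\textstyle\sum_{c=1}^k x_v^c=k-1+y_v &&\forall v\in V\\
&x_v^{\ell(e)}\le x_e+y_v &&\forall e\in E,\ v\in e\\
&x_e,\ y_v,\ x_v^c\in[0,1] &&\forall e\in E,\ v\in V,\ c\in[k].
\end{aligned}
\end{equation}
Its value is at most the \SPECC{} optimum. Indeed, let $x_e$ and $y_v$ indicate the deletions in a feasible solution. For each surviving node $v$, set $x_v^c=0$ for the color $c$ of its surviving edges (any one color if there are none). Set all other $x_v^c$ to $1$.

We use the following consequences of the constraints, both of which also appear in~\cite{syv}.

\begin{observation}
Every feasible solution of LP~\eqref{eq:lp} satisfies
\begin{align}
x_v^a+x_v^b&\ge1+y_v &&\text{for every node $v$ and colors $a\ne b$,}\label{eq:pair}\\
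x_e+x_f+y_v&\ge1 &&\text{for every bad triplet $\{v,e,f\}$.}\label{eq:triplet}
\end{align}
\end{observation}
\begin{proof}
The other $k-2$ terms of $\sum_c x_v^c$ are each at most $1$, which gives~\eqref{eq:pair}. For~\eqref{eq:triplet}, note that $x_e+x_f+2y_v\ge x_v^{\ell(e)}+x_v^{\ell(f)}\ge1+y_v$.
\end{proof}

\subsection{Rounding with one threshold per color}
\label{sec:main}

\begin{algorithm}[H]
\caption{Threshold Rounding for LP~\eqref{eq:lp}}
\label{alg:round}
\begin{algorithmic}[1]
\Require \SPECC{} instance and a feasible solution of LP~\eqref{eq:lp}
\Ensure Feasible deletion sets $(D_E,D_V)$
\State Draw $\rho\in(0,\frac12)$ and $j\in[k]$ uniformly and independently
\State Set $\theta_j=1-\rho$, and $\theta_c=\rho$ for every $c\ne j$
\State $D_E=\{e\in E\colon x_e\ge\theta_{\ell(e)}\}$
\State $D_V=U(D_E)$ \Comment{Nodes still in conflict}
\State \Return $(D_E,D_V)$
\end{algorithmic}
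\end{algorithm}

In Algorithm~\ref{alg:round}, every threshold is at least $\rho$, and the thresholds of two different colors sum to at most $1$. The approximation factor comes from the distribution of a single threshold.

\begin{observation}
\label{obs:density}
For every fixed color $c$ and fixed interval $I$,\; $\Pr[\theta_c\in I]\le(2-\frac2k)\,|I|$.
\end{observation}
\begin{proof}
The density of $\theta_c$ is $2(1-\frac1k)$ on $(0,\frac12)$, and is $\frac2k\le2-\frac2k$ on $(\frac12,1)$.
\end{proof}

An edge $e$ is deleted exactly when $\theta_{\ell(e)}\in(0,x_e]$. The next lemma finds an interval for each node.

\begin{lemma}
\label{lem:node}
Let $e$ minimize $x_e$ among all edges containing $v$. If $v\in D_V$, then $\theta_{\ell(e)}\in(x_e,\,x_e+y_v)$.
\end{lemma}
\begin{proof}
The surviving edges at $v$ have at least two colors. Hence they include an edge $g$ with $\ell(g)\ne j$ and an edge $f$ with $\ell(f)\ne\ell(e)$, where possibly $f=g$. Then
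\[
x_e\;\le\;x_g\;<\;\rho\;\le\;\theta_{\ell(e)}\;\le\;1-\theta_{\ell(f)}\;<\;1-x_f\;\le\;x_e+y_v.
\]
The two strict inequalities say that $g$ and $f$ survive, and the last inequality is~\eqref{eq:triplet}.
\end{proof}

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:round} returns a feasible solution whose expected cost is at most $2-2/k$ times the value of the given LP solution. Applied to an optimal LP solution, it is a $(2-2/k)$-approximation for \SPECC.
\end{theorem}
\begin{proof}
The output is feasible because $D_V=U(D_E)$. The edge in Lemma~\ref{lem:node} can be chosen before $\rho$ and $j$ are drawn. Observation~\ref{obs:density} therefore gives, for every edge $e$ and node $v$,
\begin{equation}
\label{eq:marginals}
\Pr[e\text{ is deleted}]\le\Bigl(2-\frac2k\Bigr)x_e,
\qquad
\Pr[v\text{ is deleted}]\le\Bigl(2-\frac2k\Bigr)y_v.
\end{equation}
Multiply by $w(e)$ and $\gamma w(v)$ respectively, and sum.
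\end{proof}

To derandomize, note that the numbers $\min\{x_e,1-x_e\}$ divide $(0,\frac12)$ into at most $|E|+1$ open intervals. For fixed $j$, the output is constant on each of them. The best of these at most $k(|E|+1)$ outputs costs no more than the expectation.

\subsection{Applying the argument to earlier algorithms}
\label{sec:original}
The simplification does not depend on changing the algorithm. Algorithm~2 of~\cite{syv} draws the same $\rho$ and $j$, and deletes
\begin{align*}
D'_E&=\{e\colon \ell(e)\ne j,\ x_e\ge\rho\}\cup\{e\colon \ell(e)=j,\ x_v^c<\rho\text{ for some }v\in e,\ c\ne j\},\\
D'_V&=\{v\colon x_v^c-y_v<\rho\le x_v^c\text{ for some }c\ne j\}.
\end{align*}
We keep the thresholds $\theta_c$, now only as a device for the analysis.

\begin{theorem}
\label{thm:original}
The pair $(D'_E,D'_V)$ is feasible and satisfies~\eqref{eq:marginals}. For an optimal LP solution, it is therefore a $(2-2/k)$-approximation for \SPECC.
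\end{theorem}
\begin{proof}
If $v\in e$ and $x_v^c<\rho$ for some $c\ne\ell(e)$, then the LP constraints and~\eqref{eq:pair} give
\begin{equation}
\label{eq:far}
x_e\ge x_v^{\ell(e)}-y_v\ge1-x_v^c>1-\rho.
\end{equation}
Thus $e\in D'_E$ implies $\theta_{\ell(e)}\in(0,x_e]$.

For a node $v$, fix a color $a$ minimizing $x_v^a$. We claim that $v\in D'_V$ implies $\theta_a\in(x_v^a-y_v,\,x_v^a]$. Let $c\ne j$ be a color that puts $v$ in $D'_V$. The claim is immediate if $c=a$, and otherwise~\eqref{eq:pair} gives
\[
x_v^a-y_v\;\le\;x_v^c-y_v\;<\;\rho\;\le\;\theta_a\;\le\;1-\rho\;<\;1-(x_v^c-y_v)\;\le\;x_v^a.
\]
Observation~\ref{obs:density} now yields~\eqref{eq:marginals}.

For feasibility, take a bad triplet $\{v,e,f\}$, named so that $c=\ell(e)\ne j$. If $e$ survives, then $x_v^c-y_v\le x_e<\rho$. If $v$ also survives, this forces $x_v^c<\rho$. Then $f$ is deleted: by definition if $\ell(f)=j$, and otherwise because~\eqref{eq:far} gives $x_f>1-\rho>\rho$.
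\end{proof}

\paragraph{Node-weighted multiway cut.}
The bound for $D'_V$ used no property of the numbers $x_v^c$ other than~\eqref{eq:pair}. Suppose that a graph has node lengths $y_v\ge0$ under which its $k$ terminals are at pairwise distance at least $1$. Let $x_v^c$ be the distance from terminal $c$ to $v$, counting the length of $v$. Joining two shortest paths at $v$ gives~\eqref{eq:pair}, and with probability one $D'_V$ is the cut of Chekuri and Madan. The chain above therefore also replaces the case analysis in their key estimate~\cite[Lemma~3.4]{cm}, on arbitrary graphs.

\section{Nested deletions}
\label{sec:nested}
Given parameters $0\le\gamma_1<\dots<\gamma_t$, a \emph{nested $p$-approximation} returns a $p$-approximate solution for each $\gamma_i$, such that the deleted edge set can only grow with $i$ and the deleted node set can only shrink. Sairam et al.~\cite[Theorem~9]{syv} achieve $p=3$ by running the local-ratio method~\cite{bye} without restarting between parameters, using the two-pointer implementation of~\cite{veldt}. Algorithm~\ref{alg:nested} follows their method, except that it deletes the nodes $U(D_E)$. This removes the need for a separate argument about the nesting of nodes.

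\begin{algorithm}[H]
\caption{Nested Local Ratio}
\label{alg:nested}
\begin{algorithmic}[1]
\Require \SPECC{} instance with each node's edges sorted by color; $0\le\gamma_1<\dots<\gamma_t$
\State $\gamma_0\gets0$; \ $r_e\gets w(e)$ for $e\in E$; \ $r_v\gets0$ for $v\in V$
\For{$i=1,\dots,t$}
  \For{$v\in V$}
    \State $r_v\gets r_v+(\gamma_i-\gamma_{i-1})w(v)$
    \While{some bad triplet $\{v,e,f\}$ has $\delta=\min\{r_v,r_e,r_f\}>0$}
      \State Subtract $\delta$ from $r_v$, $r_e$, and $r_f$
    \EndWhile
  \EndFor
  \State Output $D_E^{(i)}=\{e\colon r_e=0\}$ and $D_V^{(i)}=U(D_E^{(i)})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg:nested} computes a nested $3$-approximation in time $O(t\sum_{v\in V}d_v)$.
\end{theorem}
\begin{proof}
No $r_e$ ever increases, so feasibility and nesting follow from the definition of $U$.

Consider the end of round $i$, with costs measured at $\gamma_i$, and let $\Delta$ be the sum of all values $\delta$ so far. The cost of each node or edge $z$ equals $r_z\ge0$ plus the total subtracted from $r_z$. Any feasible solution meets every bad triplet, so it costs at least $\Delta$. Every bad triplet now contains an element with $r_z=0$, so $r_v=0$ for all $v\in U(D_E^{(i)})$. Hence $r_z=0$ for every deleted element, and the output costs at most the total subtracted, which is $3\Delta$.

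To run the loop at $v$, discard edges with $r_e=0$ from both ends of its sorted list. Stop if $r_v=0$, if the list is empty, or if its two ends have the same color. Otherwise the ends supply the required triplet. Each subtraction brings $v$ or one of the ends to zero, so the loop takes $O(d_v)$ time per round.
\end{proof}

\section{Conclusions}
The factor $2-2/k$ for \SPECC{} is the maximum density of a random threshold, and each deletion can be charged to one interval for one such threshold. This view shortens the known proofs, although it does not improve their approximation factors. For \minecc{} with edges of size at most $r$, the canonical LP can also be rounded within $2-2/(r+1)$, and the proof in~\cite{veldt} for $r=2$ involves many cases. It would be interesting to find a similarly short argument for that bound.

\section*{AI disclosure statement}
The proofs and text of this paper were produced by an AI system. They have not been formally verified.

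\end{document}
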